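# A Two-Sided PAC Bound for Consistent Learning of VC Classes under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Auer and Ortner [3] showed that a consistent learning algorithm may need a factor $\log\frac1\varepsilon$ more examples than the closure algorithm. We determine what consistent learning costs for each individual target and distribution. For a class of VC-dimension $d$ satisfying a mild separability condition, let $\mathrm{miss}_m$ be the probability that some concept of error greater than $\varepsilon$ is consistent with $m$ examples. We define a *capacity* $\mathrm{cap}_m$ that depends only on the pairwise distances between concepts, and prove
$$\mathrm{cap}_m\le \mathrm{miss}_m\le (10/\eta)^{2d+1}\,\mathrm{cap}_r$$
whenever $0<\eta\le1$ and $m\ge(1+\eta)(r+d)+4$. Apart from $O(d)$ additional examples, this determines the sample complexity of the worst consistent learner up to an absolute constant factor if $\delta\le e^{-d}$, and up to a factor $1+o(1)$ if $\frac1d\log\frac1\delta\to\infty$. Both statements are uniform in the class, the target, the distribution and $\varepsilon$, and they have counterparts for the closure algorithm. We also show that a suitable union bound is always tight in the same sense. The restriction on $\delta$ cannot be avoided by any quantity that depends only on $d$ and the pairwise distances.

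## 1 Introduction

A learning algorithm is *consistent* if it outputs a concept of the class that agrees with all training examples. For classes of VC-dimension $d$, every such algorithm PAC learns from $O\big(\frac1\varepsilon(d\log\frac1\varepsilon+\log\frac1\delta)\big)$ examples [5]. Auer and Ortner [3] gave a class on which some consistent algorithms need this many examples, although the closure algorithm does without the factor $\log\frac1\varepsilon$. The question for the best algorithms has since been settled, by Darnstädt [7] for intersection-closed classes and by Hanneke [10] in general. Here we ask how many examples it takes, for a given class, target and distribution, until consistency alone guarantees small error.

Many refined upper bounds are known. They use the disagreement coefficient [8, 11], the doubling dimension [6, 13], the star number [11] or local empirical entropies [22]. To our knowledge, none of them comes with a matching lower bound for every target and distribution. Example 1 below shows why counting the well-separated concepts near the target cannot give one.

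We show that the relevant quantity is a capacity. Draw two concepts of error greater than $\varepsilon$ independently from some distribution $\mu$, and let $t$ be the probability of the region where both are wrong. The capacity is the reciprocal of the smallest possible value of $E(1-t)^{-m}$. By the second moment method, it is a lower bound on the probability that one of these concepts survives $m$ examples. Our main result, Theorem 3, is a converse for finite VC-dimension. It loses only a factor $1+\eta$ and $O(d)$ examples in the sample size, and a factor $(10/\eta)^{2d+1}$ in the probability. None of these losses depends on $\varepsilon$. In Section 4 we show that a first moment bound is tight in the same sense, and that losses of this form are necessary.

Two-sided capacity estimates are known in probability theory. Lyons [14] proved one for percolation on trees, where the underlying family of paths has VC-dimension at most one, and Benjamini, Pemantle and Peres [4] proved one for Markov chains. Theorem 3 replaces the tree or Markov structure by a bound on the VC-dimension.

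Results on expectation thresholds [16], including the work of Shangguan [19] on bounded VC-dimension, are also related. They locate, up to a multiplicative factor, the density at which a random set contains a member of a family. In learning, the random set consists of the unseen points. Its density may be arbitrarily close to one, and then such a factor gives no information.

Our proof builds on the analysis of the joint error of two independently trained consistent learners. Following work of Simon [20], Aden-Ali et al. [1] bounded its expectation by a level set argument, which we use in Lemma 2. Rawal and Zhivotovskiy [17] obtained the corresponding bound with high probability by means of higher moments. We need an exponential moment with almost exact exponent, and the bound on it must be proportional to the failure probability. This is supplied by Lemma 3, an induction in which an exponent moves from about $1$ to $2$, in the spirit of Gross's proof of hypercontractivity [9].

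## 2 Preliminaries

### 2.1 Set Families and Capacity

Let $P$ be a probability distribution on $X$ and $\mathcal R$ a family of measurable subsets of $X$. The *VC-dimension* of $\mathcal R$ is the largest size of a set $Y\subseteq X$ with $\{A\cap Y: A\in\mathcal R\}=2^Y$. Throughout, $d\ge1$ and all sample sizes are integers, and logarithms are natural. We use the conventions $0^0=1$, $1/0=\infty$ and $0\cdot\infty=0$.

A sample *misses* $A$ if none of its points lies in $A$. We call $\mathcal R$ *separable* if it has a countable subfamily $\mathcal R_0$ such that every finite sample missing a member of $\mathcal R$ also misses a member of $\mathcal R_0$.

**Definition 1** For separable $\mathcal R$, let $\mathrm{miss}_m(\mathcal R)$ be the probability that $m$ independent points drawn from $P$ miss some member of $\mathcal R$.

All measures $\mu$ on $\mathcal R$ will be nonnegative and finitely supported. We write $\|\mu\|$ for the total mass.

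**Definition 2** The *energy* of $\mu$ and the *capacity* of $\mathcal R$ are
$$\mathcal E_m(\mu):=\sum_{A,B\in\mathcal R}\frac{\mu(A)\mu(B)}{(1-P(A\cap B))^m},\qquad \mathrm{cap}_m(\mathcal R):=\sup_{\|\mu\|=1}\frac1{\mathcal E_m(\mu)} .$$
The empty family has capacity $0$.

Both $\mathrm{miss}_m$ and $\mathrm{cap}_m$ are nonincreasing in $m$ and nondecreasing in $\mathcal R$. We shall use two standard results.

**Theorem 1 (Sauer [18])** *A family of VC-dimension at most $d$ on $N$ points has at most $\sum_{i=0}^d\binom Ni$ members.*

**Theorem 2 (Haussler [12])** *Let $\mathcal R$ have VC-dimension at most $d$, let $Q$ be a probability distribution, and let $0<\gamma\le1$. If $Q(A\triangle B)>\gamma$ for all distinct $A,B\in\mathcal R$, then $|\mathcal R|\le e(d+1)(2e/\gamma)^d$.*

### 2.2 Learning

A *learning problem* $(\mathcal C,c,P)$ consists of a class $\mathcal C$ of measurable sets, a target $c\in\mathcal C$ and a distribution $P$. The *distance* between two concepts is $\rho(g,h):=P(g\triangle h)$, and the *error* of $h$ is $\rho(h,c)$. Put
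$$\mathcal B_\varepsilon:=\{h\triangle c:\ h\in\mathcal C,\ \rho(h,c)>\varepsilon\}.$$
A concept $h$ is consistent with a sample exactly if the sample misses $h\triangle c$. Thus $\mathrm{miss}_m(\mathcal B_\varepsilon)$ is the failure probability of the worst consistent learner on this problem.

Suppose that $\mathcal C$ is closed under arbitrary nonempty intersections. The *closure algorithm* outputs the smallest concept containing the positive examples. Put
$$\mathcal B^-_\varepsilon:=\{c\setminus h:\ h\in\mathcal C,\ h\subseteq c,\ \rho(h,c)>\varepsilon\}.$$

**Proposition 1** *The closure algorithm has error greater than $\varepsilon$ if and only if the sample misses a member of $\mathcal B_\varepsilon^-$.*

*Proof* The output $g$ is a consistent concept contained in $c$. If its error exceeds $\varepsilon$, then $c\setminus g$ is a missed member of $\mathcal B^-_\varepsilon$. Conversely, if $c\setminus h\in\mathcal B^-_\varepsilon$ is missed, then $h$ contains all positive examples. Hence $g\subseteq h\subseteq c$, and $g$ has error greater than $\varepsilon$. $\square$

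The VC-dimensions of $\mathcal B_\varepsilon$ and $\mathcal B^-_\varepsilon$ are at most that of $\mathcal C$.

As in [5], we call $\mathcal C$ *universally separable* if every concept is the pointwise limit of a sequence from a fixed countable subclass. This holds, for instance, for every class over a countable domain. In this case both families are separable. Indeed, if $h_i\to h$ pointwise, then $h_i$ eventually agrees with $h$ on any finite sample, and the errors converge by dominated convergence. For $\mathcal B_\varepsilon^-$ one uses the concepts $h_i\cap c$.

**Definition 3** For $\delta\in(0,1)$ let
$$M(\mathcal R,\delta):=\min\{m:\mathrm{miss}_m(\mathcal R)\le\delta\},\qquad M^*(\mathcal R,\delta):=\min\{m:\mathrm{cap}_m(\mathcal R)\le\delta\}.$$

So $M(\mathcal B_\varepsilon,\delta)$ is the sample complexity of the worst consistent learner on the given problem, and $M(\mathcal B^-_\varepsilon,\delta)$ is that of the closure algorithm.

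## 3 A Two-Sided PAC Bound

**Theorem 3** *Let $\mathcal R$ be a separable family of VC-dimension at most $d$, and let $P$ be any distribution. Then $\mathrm{cap}_m(\mathcal R)\le\mathrm{miss}_m(\mathcal R)$ for all $m$. Moreover, for $0<\eta\le1$, $r\ge0$ and $m\ge(1+\eta)(r+d)+4$,*
$$\mathrm{miss}_m(\mathcal R)\le\Big(\frac{10}\eta\Big)^{2d+1}\mathrm{cap}_r(\mathcal R).$$

**Corollary 1** *Let $(\mathcal C,c,P)$ be a learning problem with $\mathcal C$ universally separable and of VC-dimension at most $d$, and let $\varepsilon,\delta\in(0,1)$. Let $\mathcal R$ be $\mathcal B_\varepsilon$ or, if $\mathcal C$ is closed under arbitrary nonempty intersections, $\mathcal B^-_\varepsilon$. Then for $0<\eta\le1$,*
$$M^*(\mathcal R,\delta)\le M(\mathcal R,\delta)\le(1+\eta)\left(1+\frac{(2d+1)\log\frac{10}\eta}{\log\frac1\delta}\right)M^*(\mathcal R,\delta)+2d+7 .$$

If $\delta\le e^{-d}$, we may take $\eta=d/\log\frac1\delta$. The factor in front of $M^*$ is then $1+O(\eta\log\frac2\eta)$ with an absolute constant. Note that $\delta$ need not be small compared with $\varepsilon$. For fixed $d$ and a sufficiently small fixed $\delta$, the factor is below $1.01$ for all $\varepsilon$ at once, whether or not a term $\frac1\varepsilon\log\frac1\varepsilon$ is present. For fixed $\delta$ and growing $d$ the factor is $O(d)$, and Theorem 5 shows that this cannot be improved.

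### 3.1 The Capacity of a Learning Problem

The probability that two concepts $g$ and $h$ are both wrong is
$$P\big((g\triangle c)\cap(h\triangle c)\big)=\tfrac12\big(\rho(g,c)+\rho(h,c)-\rho(g,h)\big).\tag{1}$$
Hence $\mathrm{cap}_m(\mathcal B_\varepsilon)$ depends only on the pseudometric space $(\mathcal C,\rho)$ and the position of $c$ in it.

*Example 1* (a) Consider the class of all sets of size at most $d$, which is used for the lower bound in [3]. Let $P$ be uniform on $n>2d^2$ points, $c=\emptyset$ and $\varepsilon=\frac d{n+1}$. Then $\mathcal B_\varepsilon$ consists of the sets of size $d$. Let $\mu$ be uniform on these sets, and put $z:=e^{m/(n-d)}$. Since $(1-\frac kn)^{-m}\le z^k$ for $k\le d$, independent $A,B\sim\mu$ satisfy
$$\mathcal E_m(\mu)\le E\,z^{|A\cap B|}=E\sum_{T\subseteq A\cap B}(z-1)^{|T|}\le\Big(1+\frac{zd}n\Big)^d .$$
Thus $\mathrm{cap}_m\ge e^{-1/2}$ for $m\le(n-d)\log\frac n{2d^2}$. For fixed $d$, this recovers the lower bound of order $\frac d\varepsilon\log\frac1\varepsilon$.

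(b) Let $P$ be uniform on $\{0,\dots,n-1\}$ and $\varepsilon=\frac1n$. Take the target $\emptyset$ and the concepts $\{0,i\}$ for $1\le i<n$. These concepts have distance $2\varepsilon$ from the target and from each other, and their error regions cover the domain. So the local packing number and the disagreement coefficient are of order $\frac1\varepsilon$, as in (a) with $d=1$. However, all error regions contain the point $0$. Therefore $\mathrm{cap}_m$ and $\mathrm{miss}_m$ are at most $(1-\varepsilon)^m$, and there is no factor $\log\frac1\varepsilon$.

The first part of Theorem 3 is the second moment method and needs no assumption on the VC-dimension.

**Proposition 2** *Every separable family satisfies $\mathrm{cap}_m(\mathcal R)\le\mathrm{miss}_m(\mathcal R)$.*

*Proof* The case $m=0$ is trivial. Let $m\ge1$, and let $\mu$ have mass $1$ and finite energy, so that $P(A)<1$ on its support. Put
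$$Z:=\sum_A\mu(A)\,\frac{\mathbf 1[A\text{ is missed}]}{(1-P(A))^m}.$$
Then $EZ=1$. For any two sets,
$$(1-P(A))(1-P(B))-(1-P(A\cup B))(1-P(A\cap B))=P(A\setminus B)P(B\setminus A)\ge0 ,$$
so $EZ^2\le\mathcal E_m(\mu)$. By the Cauchy–Schwarz inequality, $Z>0$ with probability at least $1/\mathcal E_m(\mu)$. $\square$

Theorem 3 also gives a comparison principle: up to the stated losses, reducing the joint errors can only make consistent learning harder.

**Corollary 2** *Let $\mathcal R,P,\eta,r,m$ be as in the second part of Theorem 3. Let $\mathcal R'$ be a separable family on a space with distribution $P'$. If a map $\varphi:\mathcal R\to\mathcal R'$ satisfies $P'(\varphi A\cap\varphi B)\le P(A\cap B)$ for all $A,B\in\mathcal R$, then*
$$\mathrm{miss}_m(\mathcal R)\le(10/\eta)^{2d+1}\,\mathrm{miss}_r(\mathcal R').$$

*Proof* Taking the image of a measure under $\varphi$ does not increase its energy. Hence $\mathrm{cap}_r(\mathcal R)\le\mathrm{cap}_r(\mathcal R')\le\mathrm{miss}_r(\mathcal R')$, and Theorem 3 applies. $\square$

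### 3.2 Proof of Theorem 3

We select one missed set whenever there is one, and show that the distribution of the selected set has small energy. Only the following property of this distribution will be used.

**Definition 4** Fix integers $r\ge0$, $b\ge1$ and $m\ge r+2b$, and let $K\ge1$. A measure $\mu$ on a finite family $\mathcal R$ is *$K$-thin* if $\|\mu\|\le1$ and, for all measurable $H\subseteq X$,
$$\sum_{A\in\mathcal R}\frac{\mu(A)}{(1-P(A\cap H))^{r+2b}}\le K\Big(1+\frac{mP(H)}d\Big)^d.\tag{2}$$

For an integer $n\ge0$, define the nonnegative numbers $w_n(k)$ by $(1-t)^{-n}=\sum_{k\ge0}w_n(k)t^k$. With $w_n(-1):=0$, they satisfy
$$w_{n+1}(k)-w_{n+1}(k-1)=w_n(k).\tag{3}$$

The first lemma uses the permutation argument for moments from [2, 3], restricted to a region $H$.

**Lemma 1** *Let $\mathcal R$ be finite and of VC-dimension at most $d$, and let $m=r+d+3b$. Order $\mathcal R$ arbitrarily, and let $\mu(A)$ be the probability that $A$ is the first member missed by $m$ independent points. Then $\|\mu\|=\mathrm{miss}_m(\mathcal R)$, and $\mu$ is $K$-thin with $K=e^dm/b$.*

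*Proof* The first claim is clear. Fix $H$ and $k\ge0$, and draw $x_1,\dots,x_{m+k}$ independently. Let
$$\mathcal W:=\big\{\{j\le m+k: x_j\in A\cap H\}:A\in\mathcal R\big\}.$$
The sum $\sum_A\mu(A)P(A\cap H)^k$ is the probability that the first $m$ points select a set $A$ and the last $k$ points all lie in $A\cap H$. In that event, $\{m+1,\dots,m+k\}\in\mathcal W$. By symmetry, all index sets of size $k$ belong to $\mathcal W$ with the same probability. Hence the sum is at most $E|\mathcal W|/\binom{m+k}k$.

If $N$ is the number of indices $j$ with $x_j\in H$, then Theorem 1 gives $|\mathcal W|\le\sum_{i\le d}\binom Ni$. Since $E\binom Ni=\binom{m+k}iP(H)^i$, we obtain
$$\sum_A\mu(A)P(A\cap H)^k\le\sum_{i=0}^d\frac{\binom{m+k}i}{\binom{m+k}k}P(H)^i=\sum_{i=0}^d\frac{\binom mi}{\binom{m-i+k}k}P(H)^i .\tag{4}$$

Let $n:=r+2b$. For an integer $a>n$, the identity $\binom{a+k}k^{-1}=a\int_0^1t^k(1-t)^{a-1}dt$ gives
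$$\sum_{k\ge0}\frac{w_n(k)}{\binom{a+k}k}=a\int_0^1(1-t)^{a-n-1}dt=\frac a{a-n}.$$
For $a=m-i$ with $0\le i\le d$, this is at most $m/b$. Multiplying (4) by $w_n(k)$ and summing over $k$, we see that the left side of (2) is at most
$$\frac mb\sum_{i=0}^d\frac{(mP(H))^i}{i!}\le\frac mb\Big(1+\frac{mP(H)}d\Big)^d\sum_{i=0}^d\frac{d^i}{i!}\le\frac{e^dm}b\Big(1+\frac{mP(H)}d\Big)^d.\qquad\square$$

In the next two lemmas $\mu$ is any $K$-thin measure, and we put
$$\ell:=r+b,\qquad L:=K(m/b)^d\ge1 .$$

**Lemma 2** *Let $\mathcal G\subseteq\mathcal R$ have mass $p:=\mu(\mathcal G)>0$, and let $q(x):=\mu(\{A\in\mathcal G:x\in A\})/p$. Then for every $s>0$,*
$$\int q^{1+s/\ell}\,dP\le1-\frac s{s+d}\Big(\frac pL\Big)^{1/\ell}.$$

*Proof* For $0<u<1$, let $H:=\{x:q(x)>u\}$ and $G=G(u):=\int_Hq\,dP$. Then $P(H)\le G/u$. Moreover, $G$ is the mean of $P(A\cap H)$ when $A$ is drawn from $\mathcal G$ with probability $\mu(A)/p$. Jensen's inequality and (2) give
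$$p\,(1-G)^{-(r+2b)}\le K\Big(1+\frac{mG}{ud}\Big)^d .$$
In particular $G<1$. Since $bu\le m$, the right side is at most
$$K\Big(\frac m{bu}\Big)^d\Big(1+\frac{bG}d\Big)^d\le Lu^{-d}e^{bG}\le Lu^{-d}(1-G)^{-b}.$$
Consequently,
$$1-G(u)\ge(p/L)^{1/\ell}\,u^{d/\ell}.\tag{5}$$

Let $U$ be a random variable on $(0,1)$ with $\Pr(U<u)=u^{s/\ell}$. By Fubini's theorem,
$$E\,G(U)=\int q(x)\Pr(U<q(x))\,dP(x)=\int q^{1+s/\ell}\,dP .$$
Also $E\,U^{d/\ell}=s/(s+d)$. Taking expectations in (5) at $u=U$ proves the lemma. $\square$

**Lemma 3** *Every $K$-thin measure satisfies $\mathcal E_r(\mu)\le K(m/b)^{2d}\|\mu\|$. Consequently,*
$$\|\mu\|\le K(m/b)^{2d}\,\mathrm{cap}_r(\mathcal R).$$

*Proof* For points $x_1,\dots,x_k$, let $p(x_1,\dots,x_k)$ be the mass of the sets containing all of them. For $k=0$ this is $\|\mu\|$. Define
$$I_k(s):=\int p(x_1,\dots,x_k)^{1+s/\ell}\,dP^k\in[0,1].$$
Fix $x_1,\dots,x_k$ with $p=p(x_1,\dots,x_k)>0$, and apply Lemma 2 to the sets containing these points. Here $q(x)=p(x_1,\dots,x_k,x)/p$, so
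$$\int p(x_1,\dots,x_k,x)^{1+s/\ell}\,dP(x)\le p^{1+s/\ell}-\frac s{s+d}L^{-1/\ell}\,p^{1+(s+1)/\ell}.$$
This also holds if $p=0$. Integrating over $x_1,\dots,x_k$ and rearranging, we get
$$I_k(s+1)\le L^{1/\ell}\,\frac{s+d}s\,\big(I_k(s)-I_{k+1}(s)\big).\tag{6}$$

For $0\le i\le r$ put
$$\Psi_i:=\sum_{k\ge0}w_i(k)\,I_k(b+i).$$
Let $i<r$ and $s=b+i$. Summation by parts and (3) give, for every $N$,
$$\sum_{k=0}^Nw_{i+1}(k)\big(I_k(s)-I_{k+1}(s)\big)=\sum_{k=0}^Nw_i(k)I_k(s)-w_{i+1}(N)I_{N+1}(s)\le\Psi_i .$$
Together with (6), this shows $\Psi_{i+1}\le L^{1/\ell}\frac{s+d}s\Psi_i$.

The first term of the sequence is $\Psi_0=\|\mu\|^{1+b/\ell}\le\|\mu\|$. In the last term we have $b+r=\ell$, so the exponent equals $2$, and
$$I_k(\ell)=\sum_{A,B}\mu(A)\mu(B)P(A\cap B)^k .$$
Hence $\Psi_r=\mathcal E_r(\mu)$. It follows that
$$\mathcal E_r(\mu)\le\|\mu\|\,L^{r/\ell}\prod_{s=b}^{\ell-1}\frac{s+d}s=\|\mu\|\,L^{r/\ell}\prod_{j=0}^{d-1}\frac{\ell+j}{b+j}\le\|\mu\|\,L\Big(\frac mb\Big)^d,$$
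which is the first claim. The second is trivial if $\|\mu\|=0$, and otherwise follows from $\mathrm{cap}_r(\mathcal R)\ge\|\mu\|^2/\mathcal E_r(\mu)$. $\square$

*Proof of Theorem 3.* The lower bound is Proposition 2. By separability, $\mathrm{miss}_m(\mathcal R)$ is the supremum of $\mathrm{miss}_m$ over the finite subfamilies. So for the upper bound we may assume that $\mathcal R$ is finite.

Let $b:=\lceil\eta(r+d)/3\rceil$ and $m_0:=r+d+3b$. Then $m_0\le m$ and $m_0/b\le3+3/\eta\le6/\eta$. Lemmas 1 and 3 give
$$\mathrm{miss}_m(\mathcal R)\le\mathrm{miss}_{m_0}(\mathcal R)\le e^d(6/\eta)^{2d+1}\mathrm{cap}_r(\mathcal R).$$
Since $6\sqrt e<10$, the theorem follows. $\square$

*Proof of Corollary 1.* The first inequality follows from Proposition 2. For the second, we may assume $\mathcal R\ne\emptyset$, so that $M^*:=M^*(\mathcal R,\delta)\ge1$. For $r\ge M^*$ and $\|\mu\|=1$, Jensen's inequality gives $\mathcal E_r(\mu)\ge\mathcal E_{M^*}(\mu)^{r/M^*}$. Hence $\mathrm{cap}_r(\mathcal R)\le\delta^{r/M^*}$.

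Put $\xi:=(2d+1)\log\frac{10}\eta/\log\frac1\delta$ and $r:=\lceil(1+\xi)M^*\rceil$. Then $\mathrm{cap}_r(\mathcal R)\le\delta(\eta/10)^{2d+1}$. By Theorem 3,
$$M(\mathcal R,\delta)\le\lceil(1+\eta)(r+d)+4\rceil\le(1+\eta)(1+\xi)M^*+2d+7.\qquad\square$$

## 4 A Matching Union Bound and the Limits of Pairwise Distances

A single measure of small energy certifies that many examples are needed. We now show that there is also always a simple certificate that few examples suffice. It refines the elementary bound $|\mathcal C|(1-\varepsilon)^m$ by counting only concepts whose error regions have small overlap.

**Definition 5** For $0\le t<1$, let $\nu(\mathcal R,t)$ be the supremum of the lengths of sequences $A_1,\dots,A_k\in\mathcal R$ with $P(A_i\cap A_j)<t$ for all $i\ne j$. The *Occam bound* of $\mathcal R$ is
$$\mathrm{occ}_m(\mathcal R):=\inf\sum_j\nu(\mathcal R_j,t_j)\,(1-t_j)^m .$$
The infimum is over all partitions of $\mathcal R$ into countably many parts $\mathcal R_j$ and all $t_j\in[0,1)$.

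Repetitions are allowed in the sequence, so $\nu(\mathcal R,t)=\infty$ if some member has probability below $t$. Partitioning a finite family into single sets gives the usual union bound.

**Theorem 4** *Let $\mathcal R$ have VC-dimension at most $d$. Then $\mathrm{cap}_m(\mathcal R)\le\mathrm{occ}_m(\mathcal R)$ for all $m$. Moreover, for $0<\eta\le1$, $r\ge0$ and $m\ge(1+\eta)(r+d)+4$,*
$$\mathrm{occ}_m(\mathcal R)\le\Big(\frac{44}\eta\Big)^{2d+2}\mathrm{cap}_r(\mathcal R).$$
*In particular, for such $\eta,r,m$ and separable $\mathcal R$,*
$$\mathrm{miss}_m(\mathcal R)\le\Big(\frac{10}\eta\Big)^{2d+1}\mathrm{occ}_r(\mathcal R),\qquad\mathrm{occ}_m(\mathcal R)\le\Big(\frac{44}\eta\Big)^{2d+2}\mathrm{miss}_r(\mathcal R).$$

*Proof* The last two inequalities follow from the first two and Theorem 3.

For the first inequality, take a partition into nonempty parts for which all $\nu_j:=\nu(\mathcal R_j,t_j)$ are finite. Let $\|\mu\|=1$ and $a_j:=\mu(\mathcal R_j)$. By the Motzkin–Straus theorem [15], two independent, identically distributed vertices of a graph with clique number at most $\nu$ are adjacent with probability at most $1-1/\nu$. Apply this to the graph on $\mathcal R_j$ in which $A$ and $B$ are adjacent if $P(A\cap B)<t_j$. The graph has no loops because $\nu_j$ is finite. With the Cauchy–Schwarz inequality we get
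$$\mathcal E_m(\mu)\ge\sum_j\frac{a_j^2}{\nu_j(1-t_j)^m}\ge\Big(\sum_j\nu_j(1-t_j)^m\Big)^{-1}.$$

For the second inequality, put $b:=\lceil\eta(r+d)/4\rceil$. By monotonicity we may assume $m=r+d+4b$, so that $m/b\le8/\eta$. Let $n:=m-b$. Suppose first that $\mathcal R$ is finite and nonempty, and that all its members have probability below $1$. We use linear programming duality, as is customary for fractional expectation thresholds [21].

For nonempty $\mathcal K\subseteq\mathcal R$, let $t(\mathcal K):=\min_{A,B\in\mathcal K}P(A\cap B)$, where $A=B$ is allowed. Choose $\mu$ of maximum mass subject to
$$\mu(\mathcal K)\le(1-t(\mathcal K))^n\quad\text{for all nonempty }\mathcal K\subseteq\mathcal R.\tag{7}$$
Then $\|\mu\|\le1$. By duality, there are weights $y(\mathcal K)\ge0$ with
$$\sum_{\mathcal K\ni A}y(\mathcal K)\ge1\ \text{ for all }A\in\mathcal R,\qquad\sum_{\mathcal K}y(\mathcal K)(1-t(\mathcal K))^n=\|\mu\|.\tag{8}$$

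*The measure $\mu$ is thin.* Fix $H$ and put $D:=(1+mP(H)/d)^d$. For $0<\sigma\le1$ let
$$\mathcal G_\sigma:=\{A\in\mathcal R:1-P(A\cap H)\le\sigma\},\qquad\gamma:=\sigma d/m .$$
Take a maximal subfamily of $\mathcal G_\sigma$ whose distinct members satisfy $P((A\triangle B)\cap H)>\gamma$. It has at most $e(d+1)(2e)^dD\sigma^{-d}$ members. This is trivial if $P(H)\le\gamma$, and otherwise follows from Theorem 2 for $P(\cdot\mid H)$.

Group the sets in $\mathcal G_\sigma$ according to a nearest member of this subfamily. Two sets $A,B$ in one group satisfy $P((A\triangle B)\cap H)\le2\gamma$, and therefore
$$P(A\cap B)\ge\tfrac12\big(P(A\cap H)+P(B\cap H)-2\gamma\big)\ge1-\sigma-\gamma .$$
By (7), each group has mass at most $(\sigma+\gamma)^n\le e^d\sigma^n$. Since $d+1\le2^d$ and $4e^2<30$, we obtain
$$\mu(\mathcal G_\sigma)\le e\,30^dD\,\sigma^{n-d}=e\,30^dD\,\sigma^{r+3b}.$$
The left side of (2) therefore equals
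$$\|\mu\|+(r+2b)\int_0^1\sigma^{-r-2b-1}\mu(\mathcal G_\sigma)\,d\sigma\le1+\frac{r+2b}b\,e\,30^dD\le\frac mb\,e\,30^dD .$$
Thus $\mu$ is $K$-thin with $K=e\,30^dm/b$, and Lemma 3 gives
$$\|\mu\|\le e\,30^d(m/b)^{2d+1}\mathrm{cap}_r(\mathcal R).\tag{9}$$

*The weights give a partition.* For $j\ge0$ let $t_j:=1-e^{-j/n}$. Say that $\mathcal K$ has *level* $j$ if $t_j\le t(\mathcal K)<t_{j+1}$, and let $W_j$ be the total weight at level $j$. By (8),
$$\sum_jW_je^{-j}\le e\|\mu\| .$$
Put $z:=e^{-b/n}$. The numbers $(1-z)z^j$ sum to $1$. Hence every $A$ has a level $j$ at which the families containing $A$ have total weight at least $(1-z)z^j$. Choose such a $j$ and put $A$ into $\mathcal R_j$. Note that then $t_j\le P(A)$.

No family of level $j$ contains two sets whose intersection has probability below $t_j$. It follows that $\nu(\mathcal R_j,t_j)(1-z)z^j\le W_j$. We also have $(1-t_j)^m=e^{-j}z^j$ and $1/(1-z)\le1+n/b=m/b$. Using (9), we conclude that
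$$\sum_j\nu(\mathcal R_j,t_j)(1-t_j)^m\le\frac{em}b\|\mu\|\le e^2\,30^d\Big(\frac8\eta\Big)^{2d+2}\mathrm{cap}_r(\mathcal R)\le\Big(\frac{44}\eta\Big)^{2d+2}\mathrm{cap}_r(\mathcal R).\tag{10}$$

*General families.* The sets of probability $1$ can be put into one additional part, whose contribution tends to $0$ as its threshold tends to $1$. So assume that there are none. Each $A$ then has only finitely many levels $j$ with $t_j\le P(A)$, and the assignments of such levels to all members of $\mathcal R$ form a compact product space.

For a finite subfamily, consider the assignments whose sum in (10), computed on that subfamily, is at most $(44/\eta)^{2d+2}\mathrm{cap}_r(\mathcal R)$. They form a nonempty closed set, which shrinks as the subfamily grows. By compactness, one assignment works for all finite subfamilies. Since each $\nu(\mathcal R_j,t_j)$ is a supremum over finite subfamilies, this assignment satisfies the same bound on $\mathcal R$. $\square$

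*Remark 1* Let $M^\circ$ be the least $m$ with $\mathrm{occ}_m(\mathcal R)\le\delta$. The proof of Corollary 1 shows that its inequalities also hold with $M^\circ$ in place of $M$, if $(2d+1)\log\frac{10}\eta$ is replaced by $(2d+2)\log\frac{44}\eta$. So as $\frac1d\log\frac1\delta\to\infty$, the first moment threshold, the second moment threshold and the true sample complexity agree up to a factor $1+o(1)$ and $O(d)$ additional examples.

It remains to examine the losses in Theorem 3 and Corollary 1. Call two learning problems *isometric* if some bijection between their classes preserves all distances and maps the target to the target. The next theorem shows that every bound in terms of pairwise distances and the VC-dimension must have losses of the same form.

**Theorem 5** *In each of the following cases there are two isometric learning problems over a finite domain, with classes of VC-dimension at most $d+1$, whose families $\mathcal B_\varepsilon$ and $\mathcal B'_\varepsilon$ have the stated property.*

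*(a) Given $r\ge0$ and $m\ge r+2d$, for a suitable $\varepsilon$,*
$$\mathrm{miss}_m(\mathcal B_\varepsilon)\ge\Big(\frac m{e(m-r)}\Big)^d\,\mathrm{miss}_r(\mathcal B'_\varepsilon)>0 .$$

*(b) Given $0<\varepsilon\le\frac14$, for all $0<\delta\le\frac12$,*
$$M(\mathcal B_\varepsilon,\delta)>\frac d{4\varepsilon},\qquad M(\mathcal B'_\varepsilon,\delta)\le\Big\lceil\frac1\varepsilon\log\frac1\delta\Big\rceil .$$

*Proof* Let $n\ge4d$ and $0<a\le\frac12$, and put $\varepsilon=a/2$. The domain consists of a set $Y$ of $n$ points of probability $a/n$ each, a point $x_0$ of probability $a(1-2d/n)$, and a point carrying the remaining probability. Both targets are $\emptyset$. For each $I\subseteq Y$ of size $d$, the first class contains $Y\setminus I$ and the second contains $\{x_0\}\cup I$. Without its target, each class has VC-dimension at most $d$, and adding one concept raises this by at most one.

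In both classes, the concepts indexed by $I$ and $J$ intersect in probability $(n-2d+|I\cap J|)a/n$. This includes the case $I=J$, so by (1) the problems are isometric. All concepts other than the targets have error at least $3a/4>\varepsilon$.

A member of $\mathcal B_\varepsilon$ is missed whenever at most $d$ examples fall into $Y$. No member of $\mathcal B'_\varepsilon$ is missed once $x_0$ has appeared. Thus
$$\mathrm{miss}_m(\mathcal B_\varepsilon)\ge\Pr(\mathrm{Bin}(m,a)\le d),\qquad0<\mathrm{miss}_r(\mathcal B'_\varepsilon)\le\Big(1-a+\frac{2da}n\Big)^r.\tag{11}$$

For (a), take $a=d/(m-r)$. Since $\binom md\ge(m/d)^d$ and $(1-a)^{m-r-d}>e^{-d}$,
$$\mathrm{miss}_m(\mathcal B_\varepsilon)\ge\binom mda^d(1-a)^{m-d}>\Big(\frac m{e(m-r)}\Big)^d(1-a)^r .$$
The strict inequality does not involve $n$, so the claim follows from (11) for large $n$.

For (b), take $a=2\varepsilon$ and $n=4d$. Then $\mathrm{miss}_r(\mathcal B'_\varepsilon)\le(1-\varepsilon)^r$. For $m\le d/(4\varepsilon)$, Markov's inequality and (11) give $\mathrm{miss}_m(\mathcal B_\varepsilon)\ge1-\frac{ma}{d+1}>\frac12$. $\square$

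Letting $r\to\infty$ in (a), with $m=\lceil(1+\eta)(r+d)+4\rceil$, shows that the factor in Theorem 3 must be at least $(e\eta)^{-d}$. By (b), the factor of order $1+d/\log\frac1\delta$ in Corollary 1 is necessary.

## 5 Final Remarks

The best exponent of $1/\eta$ in Theorem 3 lies between $d$ and $2d+1$, and we do not know its value.

For percolation on trees, Lyons [14] needs no counterpart of our change in the sample size. The families $\{Y\setminus I\}$ of Theorem 5, which force such a change, acquire unbounded VC-dimension when they are closed under intersections. It is therefore natural to ask whether $\mathrm{miss}_m(\mathcal R)\le K_d\,\mathrm{cap}_m(\mathcal R)$, with $K_d$ depending only on $d$, whenever the members of $\mathcal R$ have probability at most $\frac12$ and belong to an intersection-closed class of VC-dimension $d$.

## References

1. Aden-Ali, I., Høgsgaard, M.M., Larsen, K.G., & Zhivotovskiy, N. (2024). Majority-of-Three: The Simplest Optimal Learner? *Proc. COLT 2024*, PMLR 247, 22–45.
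2. Auer, P., Long, P.M., & Srinivasan, A. (1998). Approximating Hyper-Rectangles: Learning and Pseudorandom Sets. *J. Comput. Syst. Sci.*, 57:3, 376–388.
3. Auer, P., & Ortner, R. (2007). A New PAC Bound for Intersection-Closed Concept Classes. *Machine Learning*, 66, 151–163.
4. Benjamini, I., Pemantle, R., & Peres, Y. (1995). Martin Capacity for Markov Chains. *Ann. Probab.*, 23:3, 1332–1346.
5. Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis Dimension. *J. ACM*, 36:4, 929–965.
6. Bshouty, N.H., Li, Y., & Long, P.M. (2009). Using the Doubling Dimension to Analyze the Generalization of Learning Algorithms. *J. Comput. Syst. Sci.*, 75:6, 323–335.
7. Darnstädt, M. (2015). The Optimal PAC Bound for Intersection-Closed Concept Classes. *Inf. Process. Lett.*, 115:4, 458–461.
8. Giné, E., & Koltchinskii, V. (2006). Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes. *Ann. Probab.*, 34:3, 1143–1216.
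9. Gross, L. (1975). Logarithmic Sobolev Inequalities. *Amer. J. Math.*, 97:4, 1061–1083.
10. Hanneke, S. (2016). The Optimal Sample Complexity of PAC Learning. *J. Mach. Learn. Res.*, 17:38, 1–15.
11. Hanneke, S. (2016). Refined Error Bounds for Several Learning Algorithms. *J. Mach. Learn. Res.*, 17:135, 1–55.
12. Haussler, D. (1995). Sphere Packing Numbers for Subsets of the Boolean $n$-Cube with Bounded Vapnik-Chervonenkis Dimension. *J. Combin. Theory Ser. A*, 69:2, 217–232.
13. Kupavskii, A., & Zhivotovskiy, N. (2017). When Are Epsilon-Nets Small? arXiv:1711.10414.
14. Lyons, R. (1992). Random Walks, Capacity and Percolation on Trees. *Ann. Probab.*, 20:4, 2043–2088.
15. Motzkin, T.S., & Straus, E.G. (1965). Maxima for Graphs and a New Proof of a Theorem of Turán. *Canad. J. Math.*, 17, 533–540.
16. Park, J., & Pham, H.T. (2024). A Proof of the Kahn–Kalai Conjecture. *J. Amer. Math. Soc.*, 37, 235–243.
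17. Rawal, D., & Zhivotovskiy, N. (2026). Majority-of-Three Is Optimal. Preprint.
18. Sauer, N. (1972). On the Density of Families of Sets. *J. Combin. Theory Ser. A*, 13, 145–147.
19. Shangguan, C. (2026). Thresholds and Spread in Set Systems of Bounded VC-Dimension. arXiv:2609.30263.
20. Simon, H.U. (2015). An Almost Optimal PAC Algorithm. *Proc. COLT 2015*, PMLR 40, 1552–1563.
21. Talagrand, M. (2010). Are Many Small Sets Explicitly Small? *Proc. STOC 2010*, 13–36.
22. Zhivotovskiy, N., & Hanneke, S. (2016). Localization of VC Classes: Beyond Local Rademacher Complexities. arXiv:1606.00922.
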